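\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\N}{\mathcal N}
\newcommand{\HH}{\mathcal H}
\newcommand{\DD}{\mathcal D}
\newcommand{\LL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\tO}{\widetilde O}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\tr}{tr}

\title{Sign Agnostic Learning Provably Reconstructs\\ Closed Surfaces of Any Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sign Agnostic Learning (SAL) trains a neural implicit surface by fitting the absolute value of a network to the unsigned distance from raw data. The signed and the unsigned distance both minimize this loss, so success depends on the path taken by the optimizer. For losses of this kind, that path has been understood only for linear models and planar data.

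In this paper we prove that stochastic gradient descent on the squared SAL loss, with a sufficiently deep and wide ReLU network, reconstructs every smooth closed connected surface in $\R^3$. The trained network approximates the signed distance near the surface, and labels every point of a bounding ball at distance at least $\varepsilon$ from the surface correctly as inside or outside. Network size and training time are polynomial in $1/\varepsilon$. The initialization is a variant of geometric initialization that places training in the kernel regime, and it can be chosen without looking at the data.

We also identify what is learned from an arbitrary triangle soup: the solution of a Poisson problem in which the data is a conductor and the output bias is its charge. This gives a sharp threshold on the bias. It shows that, in the same regime, starting from a sphere of any radius fails on rings and bottles.
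\end{abstract}

\section{Introduction}

A widely used way to represent a surface is as the zero level-set
\[
\{x\in\R^3 \mid f(x;\theta)=0\}
\]
of a multilayer perceptron (MLP) \cite{deepsdf,occnet}. Atzmon and Lipman \cite{sal} showed that such a network can be trained without normals or inside/outside labels, by regressing $|f|$ to the unsigned distance from the data. They observed that if $f$ starts near the signed distance to a sphere, training tends to end at a \emph{signed} function. Their geometric initialization has since been adopted by many other methods, e.g., \cite{sald,igr,phase}.

The loss alone cannot explain this observation. It takes the same value at $f$ and at $|f|$, and it hardly sees spurious sheets of the level-set away from the data. One has to follow the optimization. The plane reproduction theorem of \cite{sal} shows that a good critical point exists for planar data. Gropp et al.\ \cite{igr} prove, for a related loss, that gradient descent finds the plane when the model is linear. We know of no published convergence guarantee of this kind for a curved surface or for a network with a hidden layer.

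In this paper we prove a \emph{surface reproduction} theorem (Theorem~\ref{t:main}). Stochastic gradient descent (SGD) on all the parameters of a finite MLP recovers the signed solution in polynomial time. The surface may have any genus, may be knotted, and may enclose cavities with narrow entrances. We then determine the limit of training for arbitrary triangle soups (Theorem~\ref{t:limit}), and the exact range of output biases for which the inside/outside labeling is correct (Theorem~\ref{t:threshold}).

The mechanism uses both depth and dimension three. The tangent kernel of a deep ReLU network is, up to an additive constant, a mollification of $1/|x-x'|$. In $\R^3$ this is the Green function of the Laplacian. Training first deposits an electric charge on the data, and the maximum principle then gives the network a consistent orientation along the whole surface. A second, slower phase deposits a layer of dipoles, which corrects the slope to one and preserves the orientation.

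\section{Previous work}

\subsection{Learning surfaces from unsigned data}

\paragraph{Guarantees for neural implicit surfaces.}
The closest results are the plane reproduction theorems of \cite{sal,igr}. Atzmon and Lipman \cite{sald} show that in the plane, the SAL loss restricted to a family of curves joining two data points is minimized by the segment. Lipman \cite{phase} proves that the minimizers of a phase transition loss converge to surfaces of least perimeter. Wang et al.\ \cite{hotspot} design a loss whose minimizers approach a distance function, and Krishnan and Duraiswami \cite{visco} bound the error of a network in terms of its training loss. These results concern functions of small loss, and do not determine which such function a network reaches.

\paragraph{Classical reconstruction.}
Provable reconstruction from dense unoriented samples is classical for Voronoi methods \cite{crust}; our question is whether training a network achieves it. Mullen et al.\ \cite{mullen} sign an unsigned distance by a dedicated algorithm. Electrostatics has been used deliberately to estimate and orient normals, through dipoles \cite{dipole} and through the Faraday cage effect \cite{face}. Here it arises from SGD itself.

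\subsection{Training wide and deep networks}

\paragraph{The kernel regime.}
Wide networks with a large output scale train like kernel methods \cite{ntk,lazy}. Our finite-width estimates adapt the sparse perturbation argument of Allen-Zhu et al.\ \cite{als} and the conditioning argument of Arora et al.\ \cite{arora}. Williams et al.\ \cite{splines} reconstruct surfaces with the kernel of a shallow network. They use oriented normals, which makes the problem convex.

\paragraph{Large depth.}
Buchanan et al.\ \cite{bgw} and Wang et al.\ \cite{curves} analyze the deep ReLU kernel and use it to classify labeled data on curves. We use their approximation of the evolution of angles, and our charge density plays the role of their certificate. Terj\'ek and Gonz\'alez-S\'anchez \cite{eoc} show that this kernel is close to an affine function of an inverse cosine distance. Thus the form of the kernel is essentially known. Our contribution is to combine it with potential theory in $\R^3$ to control a non-convex, sign agnostic flow.

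\paragraph{Phase retrieval.}
The SAL loss is the amplitude loss of real phase retrieval. As in \cite{rwf}, we bound the contribution of the samples whose sign is wrong. That theory relies on Gaussian measurement vectors and a spectral initialization, and we have neither.

\section{Sign agnostic learning with SGD}

One small parameter $\delta>0$ determines the architecture and the training. Put
\begin{equation}\label{e:par}
\Lambda=\log\tfrac1\delta,\quad \sigma=\delta^4,\quad \eta=\delta^{10},\quad L=\lceil\delta^{-46}\rceil,\quad \beta=\frac{L\delta}{3\pi},\quad A=4L^{24},\quad \Gamma=\frac{A^2\beta^4L\delta}{4}.
\end{equation}
We have not tried to optimize the exponents. Two absolute constants, a small $c_0>0$ and a large $c_1$, are fixed in the proofs. All surfaces lie in the unit ball, and $B=\{|x|\le2\}$.

\begin{definition}
A \emph{soup} is a nonempty finite union $S$ of smoothly embedded closed triangles; $|S|$ is its area. A \emph{closed surface} is the boundary $S$ of a smooth bounded open set $\Omega$ such that $\R^3\setminus\overline\Omega$ is connected.
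\end{definition}

A closed surface is a soup. Every smooth compact connected embedded surface without boundary is closed in this sense, and so is every disjoint union of finitely many non-nested ones. For a closed surface, $n$ is the outward normal and $d$ is the signed distance, negative in $\Omega$.

\paragraph{Raw data.}
The input is a probability measure with compact support $\X$. We assume that $x\sim\X$ can be coupled with a uniform point $y\in S$ so that $|x-y|\le\delta^{44}$. For example, $\X$ can be $S$ itself. It can also be a point cloud of polynomial size, with one slightly noisy point for each cell of a fine partition of $S$, weighted by area. Let $h_\X$ be the unsigned distance to $\X$.

\paragraph{Loss.}
Let $\N_\sigma(\X)$ be the law of $x+\sigma\xi$, where $x\sim\X$ and $\xi\sim\N(0,I_3)$ are independent. We use the SAL loss of \cite{sal} with the Euclidean distance and exponent two,
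\[
\mathrm{loss}(\theta)=\E_{z\sim\N_\sigma(\X)}\big(|f(z;\theta)|-h_\X(z)\big)^2 .
\]

\paragraph{Neural architecture.}
The MLP has $L$ hidden layers of width $m\ge L^{c_1}$:
\[
f(x;\theta)=w^Tg_L+b,\qquad g_l=(W_lg_{l-1}+b_l)_+,\qquad g_0=\hat x:=(\beta x,\beta^2)\in\R^4 .
\]
The constant input coordinate enters in the same way as a fixed latent code in the decoder of \cite{sal}.

\paragraph{Optimization.}
All weights and biases are trained by SGD, with a fresh sample $z\sim\N_\sigma(\X)$ at each step:
\begin{equation}\label{e:sgd}
\theta^{j+1}=\theta^j-\frac\eta\Gamma\Big(f(z;\theta^j)-h_\X(z)\sign f(z;\theta^j)\Big)\nabla_\theta f(z;\theta^j).
\end{equation}
Here $\sign0=1$, and the derivative of the ReLU at $0$ is taken to be $0$. We stop after $J$ steps, where $J$ is any fixed integer with
\begin{equation}\label{e:stop}
\Lambda^{1/3}\le\tau\le c_0\Lambda,\qquad \tau:=\gamma J,\qquad \gamma:=\frac{6\pi\eta\sigma^2}{\delta|S|}=\frac{6\pi\delta^{17}}{|S|}.
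\end{equation}

\section{Geometric network initialization}

As in \cite{sal}, the entries of $W_l$ are i.i.d.\ $\N(0,2/m)$, the hidden biases vanish, and $w$ has mean $\sqrt{\pi/m}\,\one$. We give $w$ a variance and choose the output bias as follows:
\[
w\sim\N\Big(\sqrt{\pi/m}\,\one,\ \frac{2A^2}{m}I\Big),\qquad b=\frac Q\delta-\beta^2,\qquad |Q|\le\Lambda .
\]
The variance barely changes the initial function, but it puts training in the kernel regime. We call $Q$ the \emph{charge}. Define
\begin{equation}\label{e:K}
f_0(x)=\frac Q\delta+\frac{|x|^2}2,\qquad K(x,x')=\frac1\delta+k(|x-x'|),\qquad
k(t)=\frac1\delta\sum_{i=1}^3\Big(1+\frac t\delta\Big)^{-i}=\frac{1-(1+t/\delta)^{-3}}{t}.
\end{equation}

\begin{theorem}\label{t:kernel}
For small $\delta$, the following holds with probability at least $1-\delta$. For all $x,x'\in B$, and all $\theta,\theta'$ within Euclidean distance $L^{-24}/2$ of $\theta^0$,
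\[
|f(x;\theta^0)-f_0(x)|\le\delta^{42},\qquad
\big|\Gamma^{-1}\ip{\nabla_\theta f(x;\theta),\nabla_\theta f(x';\theta')}-K(x,x')\big|\le\delta^{42}.
\]
\end{theorem}

The zero level-set of $f_0$ is a sphere of radius $\rho$ when $Q=-\delta\rho^2/2$. For $Q>0$ it is empty. Somewhat unexpectedly, it is the second case that works for all shapes. All proofs are given in the appendix.

\section{Properties}

\subsection{Surface reproduction}

\begin{theorem}\label{t:main}
For every closed surface $S$ there are $Q_1$ and $\delta_0>0$ with the following property. Let $\delta\le\delta_0$ and $Q_1\le Q\le\Lambda$, let $J$ satisfy \eqref{e:stop}, and put $\varepsilon=e^{-\tau/2}$. Then, with probability at least $1-\varepsilon$:
\begin{enumerate}[(i)]
\item $f(x;\theta^J)\,d(x)>0$ for every $x\in B$ with $|d(x)|\ge\varepsilon$. In particular, the zero level-set in $B$ is within Hausdorff distance $\varepsilon$ of $S$.
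\item $\E_{z\sim\N_\sigma(S)}\big[\one_B(z)\,(f(z;\theta^J)-d(z))^2\big]\le\varepsilon^2\sigma^2$.
\end{enumerate}
\end{theorem}

Since $\E\,d(z)^2=(1+o(1))\sigma^2$, part (ii) bounds the relative error. For the unsigned solution $|d|$, the left side would be about $2\sigma^2$.

Two choices of parameters are of interest. With $m=\lceil L^{c_1}\rceil$ and $\tau$ at the top of its range, $\varepsilon$ is of order $\delta^{c_0/2}$. Depth, width, data size and number of steps are then polynomial in $1/\varepsilon$, with absolute exponents. With $Q=\Lambda$ and $J=\lceil\delta^{-17}\sqrt\Lambda\rceil$, no hyperparameter depends on $S$. Hence \emph{one fixed sequence of training procedures reconstructs every closed surface}.

\paragraph{Proof idea.}
In the first $\delta^{-12}$ steps, the targets $\pm h_\X=O(\sigma)$ are negligible, whatever their signs. SGD drives $f$ to zero on $S$ by subtracting a single layer potential. The result is close to a function $u$ with $\Delta u=3$ off $S$ and $u=0$ on $S$. It is negative inside because it is subharmonic. For large $Q$ it is positive outside, and Hopf's lemma makes the average $v$ of its two normal derivatives at least one.

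The signs matter on the longer time scale $1/\gamma$. We construct a reference trajectory, by adding a double layer potential, whose slope relaxes as $1+e^{-\tau}(v-1)$. When the slope is at least one, the samples with a wrong sign cancel only part of the force that holds $f$ at zero on $S$. This keeps SGD close to the reference.

\subsection{Convergence to the limit function}

Raw scans have holes, boundaries and self-intersections. To describe what is learned from them, let $\DD=\{g\in L^6(\R^3):\nabla g\in L^2\}$, with $\norm g_\DD^2=\frac1{4\pi}\int|\nabla g|^2$. For a soup $S$, define
\begin{equation}\label{e:u}
u_Q=\tfrac12|x|^2+c-g,\quad\text{where $(c,g)\in\R\times\DD$ minimizes }\ \tfrac12\norm g_\DD^2-Qc\ \text{ subject to }u_Q|_S=0 .
\end{equation}
The constraint is in the sense of traces. It makes $c$ a continuous affine function of $g$, so the minimizer exists and is unique. We have $\Delta u_Q=3$ off $S$. Physically, $g$ is the potential of a conductor $S$ that carries total charge $Q$ in a quadratic external potential.

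\begin{theorem}\label{t:limit}
Let $S$ be any soup. Let $\delta\to0$, with $J$ satisfying \eqref{e:stop} and $Q\to Q_*\in\R$. Then $f(\cdot\,;\theta^J)\to u_{Q_*}$ in $L^2(B)$, in probability.
\end{theorem}

For a closed surface, define the \emph{mislabeled volume} of a function $f$ to be the volume of $\{x\in B:f(x)d(x)\le0\}$.

\begin{theorem}\label{t:threshold}
Every closed surface has a finite critical charge $Q_c$. In the setting of Theorem~\ref{t:limit}, the mislabeled volume of $f(\cdot\,;\theta^J)$ converges in probability to zero if $Q_*\ge Q_c$, and to a positive constant if $Q_*<Q_c$.
\end{theorem}

\section{Examples}\label{s:ex}

Starting from a sphere of any fixed radius corresponds to $Q_*=0$. It therefore gives the correct labeling exactly when $Q_c\le0$. The following statements are proved in Appendix~\ref{a:threshold}.

\paragraph{Balls.}
A ball of radius $\rho$ centered at the origin has $Q_c=-\rho^3$, so every initial sphere succeeds.

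\paragraph{Rings and bowls.}
If the origin lies outside $\overline\Omega$, then $Q_c>0$. Indeed $u_0(0)<0$: the limit function keeps the center of the initial sphere inside.

\paragraph{Bottles.}
Enclosing the origin is not enough. Remove from the ball of radius $0.9$ a cavity of radius $1/8$ centered at $(\frac12,0,0)$. Join the cavity to the outside by a channel of radius $t$ along the positive first axis, and round the edges by removing a little material. The boundary is a topological sphere around the origin, and $Q_c\ge c\,t^{-2}$ for small $t$, with $c>0$ absolute. So no fixed charge serves all shapes, and $Q_1$ in Theorem~\ref{t:main} must depend on $S$.

\paragraph{Scans with holes.}
Let $S$ be closed and $Q_*\ge Q_c(S)$. Suppose we train on an incomplete soup $S'\subset S$. The limiting mislabeled volume, measured against $S$, tends to zero with the missing area $|S\setminus S'|$, however the holes are arranged.

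\paragraph{Limitations.}
The theorems concern the squared loss, plain SGD, nearly uniform samples and the kernel regime. The experiments of \cite{sal} use exponent one, Adam, eight layers with a skip connection, and wider sampling. Our networks are far larger than practical ones, and the failures above are proved only in our regime. The threshold $\delta_0(S)$ is not explicit. Finally, we bound the position of the zero level-set, but do not rule out tiny handles within distance $\varepsilon$ of $S$.

\section{Conclusions}

We have shown that sign agnostic learning with a deep network reproduces closed surfaces of any topology in polynomial time, and have identified its limit on arbitrary soups. In this regime the sign is selected by a maximum principle, and the decisive parameter of the initialization is the output bias. It would be interesting to learn how much of this picture survives at moderate depth, under feature learning, and for eikonal losses.

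\appendix
\section{Appendix: Proofs}

Throughout, $\delta$ is sufficiently small. Auxiliary symbols introduced inside a proof are local to it.

\subsection{Proof of Theorem \ref{t:kernel}}

All constants in this subsection are absolute. Write $w^0=\sqrt{\pi/m}\,\one+AW_{L+1}^T$, where the row $W_{L+1}$ has i.i.d.\ $\N(0,2/m)$ entries. For a unit input $p\in\R^4$ and the initial weights, put $g_0=p$ and
\[
a_l=W_lg_{l-1},\quad D_l=\mathrm{diag}(\one_{a_l>0}),\quad g_l=D_la_l,\quad
M_{l,i}=W_lD_{l-1}W_{l-1}\cdots D_iW_i,\quad v_l=D_lM_{L+1,l+1}^T .
\]
Primes refer to a second input $p'$. Starting from $\phi_0=\angle(p,p')$, define
\[
\cos\phi_{l+1}=\frac{\sin\phi_l+(\pi-\phi_l)\cos\phi_l}\pi,\qquad
\Theta=\sum_{l=0}^{L-1}\cos\phi_l\prod_{i=l}^{L-1}\Big(1-\frac{\phi_i}\pi\Big).
\]
Let $\kappa=L^{-12}$ and $\omega=\kappa^2=4/A$. Fix an $\omega^2$-net of the unit sphere of size $\mathrm{poly}(L)$.

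\paragraph{Step 1: initialization.}
We claim that with probability at least $1-\delta$, for all net points and all layers:
\begin{enumerate}[(a)]
\item $\frac12\le|g_l|\le2$, at most $\kappa m/2$ entries of $a_l$ have modulus at most $\kappa/(8\sqrt m)$, and $|w^0\cdot g_L-1|\le\omega$;
\item $\norm{W_l}\le C$, $\norm{M_{l,i}}\le C\sqrt L$, and $\norm{PM_{l,i}P'}\le\kappa^{1/3}$ whenever $i\ge2$ and $P,P'$ are coordinate projections of rank at most $\kappa m$;
\item $\big|\sum_{l=1}^L\ip{v_l,v_l'}\ip{g_{l-1},g_{l-1}'}-\Theta\big|\le1$.
\end{enumerate}
Write $\approx$ for equality up to $\mathrm{poly}(L)m^{-1/8}$ outside an event of probability $\mathrm{poly}(L)m^{-1/2}$. For large $c_1$, estimates of this quality suffice and survive the union bound over the net.

Given the previous layer, $\ip{g_l,g_l'}$ and $\frac2m\tr(D_lD_l')$ are sums of independent terms. Their variances are $O(1/m)$ as long as the norms are bounded. If $\phi$ is the angle in the previous layer, their means are $|g_{l-1}||g'_{l-1}|(\sin\phi+(\pi-\phi)\cos\phi)/\pi$ and $1-\phi/\pi$, see \cite{cho}. The map $\cos\phi_l\mapsto\cos\phi_{l+1}$ is $1$-Lipschitz, and $\arccos$ is $\frac12$-H\"older. Chebyshev's inequality at level $m^{-1/4}$ therefore gives
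\[
|g_l|\approx1,\qquad\ip{g_l,g_l'}\approx\cos\phi_l,\qquad\tfrac2m\tr(D_lD_l')\approx1-\phi_{l-1}/\pi .
\]
Likewise $\sqrt{\pi/m}\,\one\cdot g_L\approx|g_{L-1}|$ and $AW_{L+1}g_L\approx0$. Given $|g_{l-1}|\ge\frac12$, the entries of $a_l$ are independent, and each is small in the sense of (a) with probability at most $\kappa/4$. This proves (a).

The bound $\norm{W_l}\le C$ fails with probability $e^{-\Omega(m)}$. Given the earlier layers and a unit vector $e$, the symmetry of the rows under negation shows that $|D_lW_le|^2$ is either zero or distributed as $X=\frac2m\sum_i\chi_iN_i^2$. Here the $\chi_i$ are fair Bernoulli and the $N_i$ standard normal, all independent. For $0\le t\le m/8$ we have $\E X^t\le\E e^{t(X-1)}\le e^{Ct^2/m}$. Taking $t=m/(8L)$ and multiplying over layers gives, for a fixed unit $e$,
\[
\Pr\big(|D_lM_{l,i}e|>C\big)\le e^{-10m/L}.
\]
Split the coordinates into at most $L$ blocks of size at most $2m/L$, and take a $\frac12$-net of size at most $5^{2m/L}$ in each. This gives $\norm{D_lM_{l,i}}\le C\sqrt L$, and hence the second bound in (b). For fixed unit $e,e'$, the variable $e'\cdot M_{l,i}e$ is conditionally a centered Gaussian, of variance $O(1/m)$ outside an event of probability $e^{-10m/L}$. So its modulus exceeds $\kappa^{1/3}/2$ with probability at most $e^{-10m/L}+2e^{-c\kappa^{2/3}m}$. A union bound over $\frac14$-nets of $\kappa m$-sparse vectors, with $e^{C\kappa m\log(1/\kappa)}$ pairs in total, completes (b).

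For (c), let $l<L$ and let $\Pi$ be the projection on the span of $g_l,g_l'$. Condition on $W_{l+1}\Pi$ and on all other matrices. This determines $v_{l+1},v'_{l+1},D_l,D'_l$. We may write $W_{l+1}=W_{l+1}\Pi+\widehat W(I-\Pi)$, with $\widehat W$ a copy independent of the conditioning. Since $\Pi$ has rank at most two, $\Pi\widehat W^Tv_{l+1}\approx0$. Also $\Pi W_{l+1}^Tv_{l+1}=\Pi M_{L,l+1}^TD_LW_{L+1}^T\approx0$, by (b) and the independence of $W_{L+1}$ from the hidden layers. Thus $v_l\approx D_l\widehat W^Tv_{l+1}$, and Chebyshev's inequality gives
\[
\ip{v_l,v'_l}\approx\tfrac2m\tr(D_lD'_l)\ip{v_{l+1},v'_{l+1}}.
\]
For $l=L$ this holds directly, with $v_{L+1}=1$. Iterating proves (c).

\paragraph{Step 2: perturbation.}
Let $x,\theta$ be as in the theorem, and divide all activations by $|\hat x|\ge1$. We obtain a network, marked by tildes, whose input is within $\omega^2$ of a net point $p$. Its hidden biases have norm at most $\omega$. Its matrices, including $\widetilde W_{L+1}=w^T/A$, are within $\omega$ of the $W_l$.

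Let $E_i$ be diagonal matrices with $\norm{E_i}\le1$ and at most $\kappa m$ nonzero entries. Let $M^E$ be $M$ with each $D_i$ replaced by $D_i+E_i$. Expand the product. By (b), every factor lying between two $E$'s contributes at most $\kappa^{1/3}=L^{-4}$. If the top index is $L+1$, so does the leftmost factor. Hence
\begin{equation}\label{e:ME}
\norm{M^E_{l,i}}\le C\sqrt L+\sum_{t\ge1}L^t\,CL\,\kappa^{(t-1)/3}\le CL^2,\qquad
\norm{M^E_{L+1,i}-M_{L+1,i}}\le CL^{3/2}\kappa^{1/3}.
\end{equation}

We show by induction that $|\tilde a_l-a_l|\le CL^3\omega$ and that $\widetilde D_l-D_l$ has at most $\kappa m$ nonzero entries. Assume this below layer $l$. For $i<l$ we then have $\tilde g_i-g_i=(D_i+E_i)(\tilde a_i-a_i)$, with $E_i$ as above. For $i\le l$ we have $\tilde a_i-a_i=W_i(\tilde g_{i-1}-g_{i-1})+\epsilon_i$, with $|\epsilon_i|\le4\omega$. Solving this recursion and using \eqref{e:ME} gives $|\tilde a_l-a_l|\le CL^3\omega$. By (a), the number of changed activations is at most $\kappa m/2+64m(CL^3\omega)^2/\kappa^2\le\kappa m$. This closes the induction.

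If $\theta=\theta^0$, all $\epsilon_i$ vanish and $|\tilde g_L-g_L|\le CL^2\omega^2$. So $f(x;\theta^0)=|\hat x|(1+O(L^2\omega))+b$. As $|\hat x|=\beta^2+|x|^2/2+O(\beta^{-2})\le L^2$, the first assertion of the theorem follows.

Now use \eqref{e:ME} with $E_i=\widetilde D_i-D_i$. Replacing the $W$'s by the $\widetilde W$'s changes a product $M^E$ by at most $\sum_{t\ge1}(L\omega)^t(CL^2)^{t+1}\le CL^5\omega$. Also $\norm{M_{L+1,l+1}E_l}\le\kappa^{1/3}$. Therefore $|\tilde v_l-v_l|\le CL^{-2}$. The gradients of $f$ in $W_l,b_l,w,b$ are $A|\hat x|\tilde v_l\tilde g_{l-1}^T$, $A\tilde v_l$, $|\hat x|\tilde g_L$ and $1$. Using (c), $|v_l|\le C\sqrt L$ and $\beta^2\ge L$, we obtain
\begin{equation}\label{e:ntk}
\ip{\nabla_\theta f(x;\theta),\nabla_\theta f(x';\theta')}=A^2\beta^4\,(\Theta+O(1)).
\end{equation}

\paragraph{Step 3: depth.}
Put $s=|x-x'|/\delta$ and $\epsilon=1/(\delta^2L)$. The angle between the two net points is $\phi_0=|x-x'|/\beta+O(\beta^{-2})$. So $L\phi_0/(3\pi)=s+O(\epsilon)$ and $L\phi_0^2=O(\epsilon)$. By continuity we may assume $\phi_0>0$. Taylor expansion gives $\phi_{l+1}=\phi_l-\phi_l^2/(3\pi)+O(\phi_l^3)$, and consequently
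\[
\frac{\phi_0}{\phi_l}=1+\frac lLs+O(\epsilon),\qquad 1-\frac{\phi_l}\pi=\Big(\frac{\phi_{l+1}}{\phi_l}\Big)^3(1+O(\phi_0^2)).
\]
The products in $\Theta$ telescope, which yields
\[
\frac\Theta L=\int_0^1\Big(\frac{1+ts}{1+s}\Big)^3dt+O(\epsilon)=\frac14\sum_{i=0}^3(1+s)^{-i}+O(\epsilon)=\frac\delta4K(x,x')+O(\epsilon).
\]
Since $\epsilon/\delta\le\delta^{43}$, this and \eqref{e:ntk} prove the theorem.\qed

\subsection{Reduction to kernel dynamics}

From now on, $C$ may depend on $S$ unless it is called absolute. We write $a\lesssim b$, or $a=\tO(b)$, if $|a|\le C\Lambda^Cb$. Note that $J\lesssim\delta^{-17}$ and $\eta\sigma^2J\lesssim\delta$.

A \emph{sample} is $Z=(x,y,\xi)$, where $(x,y)$ is the coupling of $\X$ with $S$ and $\xi$ is an independent standard Gaussian. Let $\mu$ be its law, $z=y+\sigma\xi$, and $h=\mathrm{dist}(\cdot,S)$. A function $g$ on $\R^3$ is regarded as the element $g(z)$ of $L^2(\mu)$, whose norm is $\norm\cdot_\mu$. A remainder $\tO_\mu(b)$ is one with $\norm\cdot_\mu\lesssim b$.

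Let $\HH$ be the reproducing kernel Hilbert space of $K$, with norm $\norm\cdot$, and put $K_x=K(x,\cdot)$. Then $\norm{K_x}^2=4/\delta$, and $K$ is $6\delta^{-2}$-Lipschitz in each variable. Let $I:\HH\to L^2(\mu)$ be the evaluation map, so that $I^*r=\E[rK_z]$. For $q\in L^2(S)$, we write $Kq$, $kq$ and $Uq$ for the integrals over $y\in S$ of $q(y)$ against $K(x,y)$, $k(|x-y|)$ and $1/|x-y|$.

\begin{lemma}\label{l:H}
Every $g\in\HH$ is uniquely a sum $c+g^\circ$ with $c\in\R$ and $g^\circ\in\DD$. With absolute constants,
\[
\norm g^2=\delta c^2+\norm{g^\circ}^2,\qquad\norm{g^\circ}^2\asymp\norm{\nabla g}_{L^2}^2+\delta^2\norm{\nabla^2g}_{L^2}^2 .
\]
Moreover $C_c^2\subset\HH$, and $\norm g\to\norm g_\DD$ as $\delta\to0$ for $g\in C_c^\infty$. For a soup, $\norm{g^\circ}_{L^2(B)}+\norm{g^\circ}_\mu\le C\norm g$. For a closed surface, with $C_0$ absolute,
\begin{equation}\label{e:trace}
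\E|\nabla g(y)|^2\le\frac{C_0\norm g^2}{\delta|S|},\qquad
\norm{g(z)-g(y)-\sigma\xi\cdot\nabla g(y)}_\mu\le C\sigma\delta\norm g .
\end{equation}
\end{lemma}

\begin{proof}
With $\rho(\lambda)=(1+\lambda+\lambda^2/2)e^{-\lambda}$ we have $k(t)=\delta^{-1}\int_0^\infty e^{-\lambda t/\delta}\rho(\lambda)\,d\lambda$. Hence $k(|x|)$ has the spectral density
\[
\hat k(\nu)=8\pi\delta^2\int_0^\infty\frac{\lambda\rho(\lambda)\,d\lambda}{(\lambda^2+\delta^2|\nu|^2)^2}\asymp\frac1{|\nu|^2+\delta^2|\nu|^4},
\]
which tends to $4\pi/|\nu|^2$ as $\delta\to0$. The Hilbert space of $k$ has squared norm $(2\pi)^{-3}\int|\hat g|^2/\hat k$, and its elements vanish at infinity. The constant kernel $1/\delta$ contributes an orthogonal summand. This proves the assertions about $\norm g$. The bound for a soup follows from the Sobolev inequality and the trace theorem on the translates $S+\sigma\xi$.

If $S$ is closed, extend $n$ to a smooth field $V$ with $|V|\le1$. The divergence theorem for $|\varphi|^2V$ gives
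\[
\int_S|\varphi|^2\le2\norm\varphi_{L^2}\norm{\nabla\varphi}_{L^2}+C\norm\varphi^2_{L^2}.
\]
Taking $\varphi=\nabla g$ gives the first bound in \eqref{e:trace}. For $\varphi=\nabla g(\cdot+a)-\nabla g$ we have $\norm\varphi_{L^2}\le C|a|\norm g/\delta$ and $\norm\varphi_{H^1}\le C\norm g/\delta$. So $\norm\varphi_{L^2(S)}\le C|a|^{1/2}\norm g/\delta$. Integrate along $a=t\sigma\xi$, $0\le t\le1$, and use $\sigma^{1/2}/\delta=\delta$.
\end{proof}

Let $Z_0,Z_1,\dots$ be the samples, so that step $j$ of \eqref{e:sgd} uses the point $x_j+\sigma\xi_j$. Let $\E_j$ denote expectation given $\theta^0,Z_0,\dots,Z_{j-1}$.

\begin{lemma}\label{l:red}
There are functions $s_j(Z)\in\{\pm1\}$ and $\iota_j(Z)$, determined by $\theta^0,Z_0,\dots,Z_{j-1}$, such that the sequence
\begin{equation}\label{e:dyn}
f_{j+1}=f_j-\eta\,r_j(Z_j)K_{z_j},\qquad r_j=f_j(z)-s_jh(z)+\iota_j,
\end{equation}
started at the function $f_0$ of \eqref{e:K}, always satisfies $|\iota_j|\le\delta^{30}$ and $s_jf_j(z)\ge-\delta^{30}$ for $j<J$. With probability at least $1-2\delta$, it also satisfies $\sup_B|f(\cdot\,;\theta^J)-f_J|\le\delta^{30}$.
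\end{lemma}

\begin{proof}
Call $j\le J$ \emph{regular} if the event of Theorem~\ref{t:kernel} holds and $\sigma|\xi_i|\le\frac12$ for all $i<j$. Then $J$ is regular with probability at least $1-2\delta$. If $j$ is regular and $\sigma|\xi|\le\frac12$, let $s_j(Z)$ and $r_j(Z)$ be the sign and the residual in \eqref{e:sgd} at the point $x+\sigma\xi$; this defines $\iota_j$. Otherwise put $s_j=\sign f_j(z)$ and $\iota_j=0$.

Since $|x-y|\le\delta^{44}$ and $|h_\X-h|\le\delta^{44}$, it suffices to show that for regular $j$,
\[
|\theta^j-\theta^0|\le L^{-24}/2,\qquad\mathrm{Lip}(f_j|_B)\le14\delta^{-12},\qquad\sup_B|f(\cdot\,;\theta^j)-f_j|\le15\delta^{32}.
\]
Assume this for all $i<j$, and abbreviate $r_i(Z_i)$ to $r_i$. Then $|r_i-(f_i-f_0)(z_i)|\le\delta^{-2}$. As $4\eta/\delta\le1$,
\[
\norm{f_{i+1}-f_0}^2\le\norm{f_i-f_0}^2-\eta r_i^2+2\eta\delta^{-2}|r_i|\le\norm{f_i-f_0}^2-\tfrac\eta2r_i^2+2\eta\delta^{-4}.
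\]
Hence $\sum_{i<j}r_i^2\le4j\delta^{-4}$. Since $j\le\delta^{-18}$, this gives $\eta\sum_{i<j}|r_i|\le2\delta^{-10}$. The first claim follows because $|\nabla_\theta f|^2\le5\Gamma/\delta$, and the second because $K$ is $6\delta^{-2}$-Lipschitz.

For the third, integrate $\nabla_\theta f$ along each segment $[\theta^i,\theta^{i+1}]$. This is legitimate, since $(a_+)'=\one_{a>0}\,a'$ almost everywhere for Lipschitz $a(t)$. By Theorem~\ref{t:kernel}, the increments of the network and of $f_i$ differ on $B$ by at most $\eta|r_i|(\delta^{42}+6\delta^{-2}\delta^{44})$. Summing over $i$ and adding the initial error finishes the induction.
\end{proof}

\subsection{The first phase and proof of Theorem \ref{t:limit}}

Let $S$ be a soup. Put $\LL(f)=\norm{|f|-h}_\mu^2$ and $J_0=\lceil\delta^{-12}\rceil$.

\begin{lemma}\label{l:mono}
For $i\le J$ we have $\E\LL(f_J)\le2\,\E\LL(f_i)+2\delta^{12}$.
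\end{lemma}

\begin{proof}
Let $\rho=f_j-s_jh=r_j-\iota_j$. Since $s_jf_j\ge|f_j|-2\delta^{30}$, we have $\norm\rho_\mu^2\le\LL(f_j)+C\sigma\delta^{30}$. Also $\LL(f_{j+1})\le\norm{\rho+f_{j+1}-f_j}_\mu^2$. Therefore
\[
\E_j\LL(f_{j+1})\le\norm\rho_\mu^2-2\eta\ip{I^*\rho,I^*\rho+I^*\iota_j}+16\eta^2\delta^{-2}\norm{r_j}_\mu^2\le(1+32\delta^{18})\LL(f_j)+\delta^{30}.
\]
Iterate, using $J\delta^{18}\to0$.
\end{proof}

\begin{lemma}\label{l:first}
Suppose $F\in f_0+\HH$ and $q\in L^2(S)$ satisfy $\norm F_\mu\lesssim\sigma$, $\norm q_{L^2(S)}\lesssim1$ and $\vartheta:=\norm{f_0-F-Kq}\lesssim1$. Then
\[
\E\norm{f_j-F}^2\le3\vartheta^2+\tO(\delta^2+\eta\sigma^2j)\quad(J_0\le j\le J),\qquad
\eta\sum_{j<J}\E\norm{f_j-F}_\mu^2\lesssim\delta^{-1}.
\]
The implied constants depend on those in the hypotheses.
\end{lemma}

\begin{proof}
Let $T=I^*I$, so that $0\le\eta T\le1$, and put $P_j=(1-\eta T)^j(f_0-F)$. The spectral theorem gives
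\[
\eta\sum_j\norm{P_j}_\mu^2\le\norm{P_0}^2\lesssim\delta^{-1},\qquad\norm{(1-\eta T)^jI^*}^2\le\frac1{\eta j}.
\]
Since $\norm{K_y-K_z}^2\le12\sigma|\xi|/\delta^2$, we have $\norm{Kq-I^*(|S|q(y))}\lesssim\delta$. Hence $\norm{P_j}\le\vartheta+\tO(\delta)$ for $j\ge J_0$.

Put $e_j=f_j-F-P_j$. Then $e_0=0$ and $e_{j+1}=e_j-\eta r_j(Z_j)K_{z_j}+\eta TP_j$. Whatever the signs $s_j$ are, $r_j=e_j+P_j+\tO_\mu(\sigma)$. Thus
\begin{align*}
\E_j\norm{e_{j+1}}^2&\le\norm{e_j}^2-2\eta\ip{e_j,r_j-P_j}_\mu+8\eta^2\delta^{-1}\big(\norm{r_j}_\mu^2+\norm{P_j}_\mu^2\big)\\
&\le\norm{e_j}^2-\tfrac\eta2\norm{e_j}_\mu^2+\tO(\eta\sigma^2)+C\eta^2\delta^{-1}\norm{P_j}_\mu^2 .
\end{align*}
Summing gives $\E\norm{e_j}^2+\frac\eta2\sum_{i<j}\E\norm{e_i}_\mu^2\lesssim\eta\sigma^2j+\eta\delta^{-2}$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:limit}]
Write $u_{Q_*}=|x|^2/2+c-g$. Fix $\epsilon>0$ and a function $\chi\in C_c^\infty$ equal to $1$ on $B$. The optimality condition for \eqref{e:u} is
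\begin{equation}\label{e:EL}
\ip{g,\varphi}_\DD=Q_*a\quad\text{whenever $\varphi\in\DD$ has constant trace $a$ on $S$.}
\end{equation}
In particular, $g$ is orthogonal to the kernel of the trace map $\DD\to L^2(S)$. The adjoint of this map is $U$, so $g$ is a limit of potentials $Uq$. Testing with $\chi$ shows that their charges $\int_Sq$ tend to $Q_*$. Adding a small constant to $q$, we can fix $q\in L^2(S)$ with $\int_Sq=Q_*$ and $\norm{Uq-g}_\DD\le\epsilon$.

Next, $\varphi=\chi\,(|x|^2/2+c)-g$ has zero trace on $S$. Every ball of small radius $t$ centered on $S$ contains a piece of a triangle with area at least $t^2/C$. The Poincar\'e inequality on such balls gives $\int_{h<2t}\varphi^2\le Ct^2\int_{h<Ct}|\nabla\varphi|^2$. So cutting $\varphi$ off near $S$ and at infinity, and then mollifying, approximates it in $\DD$ by elements of $C_c^\infty(\R^3\setminus S)$. We can therefore fix $\tilde g\in C_c^\infty$ with $\norm{\tilde g-g}_\DD\le\epsilon$ such that $F=|x|^2/2+c-\tilde g$ vanishes on $S$. In particular $\norm F_\mu=O(\sigma)$.

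Let $q_\delta=q+(Q-Q_*)/|S|$. Then $f_0-F-Kq_\delta=-c+\tilde g-kq_\delta$. By Lemma~\ref{l:H} and dominated convergence,
\[
\vartheta^2=\delta c^2+\norm{\tilde g}^2-2\int_Sq_\delta\tilde g+\int_Sq_\delta\,kq_\delta\ \longrightarrow\ \norm{\tilde g-Uq}_\DD^2\le4\epsilon^2 .
\]
Lemma~\ref{l:first} gives $\limsup\E\norm{f_J-F}^2\le12\epsilon^2$. Since $\delta\eta J\ge\delta^{-5}$, it also gives an index $i<J$ with $\E\norm{f_i-F}_\mu^2\to0$. By Lemma~\ref{l:mono}, $\E\LL(f_J)\to0$, and so $\E\norm{f_J-F}_\mu^2\to0$.

Write $f_J-F=c'+g^\circ$ as in Lemma~\ref{l:H}. Then $|c'|\le\norm{f_J-F}_\mu+\norm{g^\circ}_\mu$. That lemma now yields $\limsup\E\norm{f_J-u_{Q_*}}^2_{L^2(B)}\le C\epsilon^2$, with $C$ depending only on $S$. Let $\epsilon\to0$ and apply Lemma~\ref{l:red}.
\end{proof}

\subsection{Proof of Theorem \ref{t:threshold} and of the examples}\label{a:threshold}

Let $S$ be closed. We use the following classical facts \cite[Chapters 6--8]{mclean}. The map $q\mapsto Uq|_S$ is a bijection of $C^\infty(S)$. For smooth $q$, the potential $Uq$ is continuous, and smooth up to $S$ from each side. The average of its two one-sided derivatives in the direction $n(y)$ is $\int_S\partial_{n(y)}|y-y'|^{-1}q(y')\,dy'$.

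Let $q_e$ solve $Uq_e=1$ on $S$. Let $\mathrm{cap}=\int_Sq_e$ be the capacity, and put $\psi=(1-Uq_e)/\mathrm{cap}$. The exterior is connected, so the maximum principle and Hopf's lemma give the following: $q_e>0$; $\psi=0$ on $\overline\Omega$; $0<\psi<1/\mathrm{cap}$ outside; and the exterior normal derivative of $\psi$ is positive.

Choose the constant $c(Q)$ so that the solution $q_Q$ of $Uq_Q=|y|^2/2+c(Q)$ on $S$ has integral $Q$. Integrating this equation against $q_e$ gives
\[
c(Q)=\frac1{\mathrm{cap}}\Big(Q-\int_S\tfrac12|y|^2q_e\Big).
\]
The function $g=Uq_Q$ satisfies \eqref{e:EL} with charge $Q$, so
\begin{equation}\label{e:uQ}
u_Q=\tfrac12|x|^2+c(Q)-Uq_Q=u_0+Q\psi .
\end{equation}
In $\Omega$, the function $u_Q=u_0$ is strictly subharmonic with zero boundary values. Hence it is negative, and by Hopf's lemma $u_0/d$ is bounded below by a positive constant there. Define
\[
Q_c=\sup_{B\setminus\overline\Omega}\,(-u_0/\psi).
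\]
This is finite, because $|u_0|\le Cd$ and $\psi\ge d/C$ on $B\setminus\overline\Omega$.

The zero set of $u_{Q_*}$ has measure zero, since $\Delta u_{Q_*}=3$ off $S$. By Theorem~\ref{t:limit}, the mislabeled volume therefore converges in probability to the volume of $\{x\in B\setminus\overline\Omega:u_0+Q_*\psi<0\}$. This volume vanishes exactly when $Q_*\ge Q_c$.\qed

\paragraph{Balls.}
Here $u_0=(|x|^2-\rho^2)/2$, and $\psi=1/\rho-1/|x|$ outside. So $-u_0/\psi=-\rho|x|(|x|+\rho)/2$, whose supremum is $-\rho^3$.

\paragraph{Rings and bowls.}
For any closed surface, $u_0-|x|^2/2$ is harmonic in the exterior, is nonpositive on $S$, and tends to $c(0)<0$ at infinity. Thus $u_0<|x|^2/2$ in the exterior. If the origin lies there, $u_0(0)<0$ and $Q_c>0$.

\paragraph{Bottles.}
Let $Q=\max(Q_c,0)$, and let $\hat u$ equal $u_Q$ outside $\Omega$ and $0$ in $\Omega$. On $B$ it is continuous and nonnegative, and $\Delta\hat u=3$ off $\overline\Omega$. So it is subharmonic. Its mean over the sphere of radius $1/8$ around the center of the cavity is at least $\frac12(1/8)^2$. The same then holds for the concentric sphere of radius $1/4$. On this sphere, $\hat u$ vanishes outside an area $O(t^2)$. Moreover $\mathrm{cap}\ge1/4$, because $\Omega$ contains a ball of that radius. So $\hat u\le1+4Q$ there, by \eqref{e:uQ} and the previous paragraph. Hence $(1+4Q)t^2$ is bounded below by a positive absolute constant.

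\paragraph{Scans with holes.}
Let $|S\setminus S_i|\to0$, and let $(c_i,g_i)$ solve \eqref{e:u} for $S_i$. The trace theorem on $S$ gives $|c_i|\le C(1+\norm{g_i}_\DD)$. The energies are at most the minimum for $S$, so the sequence is bounded. Any weak limit satisfies the constraint on all of $S$, and by lower semicontinuity it is the minimizer for $S$. By Rellich's theorem, the limit functions for $S_i$ converge to that for $S$ in $L^2(B)$. All their zero sets have measure zero, so the claim follows from Theorem~\ref{t:limit}.

\subsection{Proof of Theorem \ref{t:main}}

Put $\zeta=\xi\cdot n(y)$. This is a standard normal variable independent of $y$, and $d(z)=\sigma\zeta+O(\sigma^2|\xi|^2)$. We first construct the reference trajectory.

\begin{lemma}\label{l:ref}
There is $Q_1$ such that the following holds for $Q_1\le Q\le\Lambda$. There are $F\in f_0+\HH$, $G\in\HH$, functions $q,v$ on $S$ with $|q|\lesssim1$ and $1\le v\lesssim1$, and a function $u$ with $u/d\ge1/C$ on $B\setminus S$, such that
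\begin{enumerate}[(a)]
\item $\norm{f_0-F-Kq}\lesssim\delta$ and $\sup_B(|F-u|+|G|)\lesssim\delta$;
\item $F=\sigma v\zeta+\tO_\mu(\sigma\delta)$ and $G=\sigma(1-v)\zeta+\tO_\mu(\sigma\delta)$;
\item $\ip{G,g}=\frac\delta{6\pi}\int_S(1-v)\,\partial_ng+\tO(\delta\norm g)$ for all $g\in\HH$, and $\norm G\lesssim\delta^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Solve $Q'+\delta c(Q')=Q$, so that $Q'=Q+\tO(\delta)$. Take $u=u_{Q'}$ and $q=q_{Q'}$, and let $v$ be the average of the two normal derivatives of $u$. By \eqref{e:uQ} and the properties of $\psi$, a large $Q_1$ ensures $Q'\ge Q_c+1$ and $v\ge1$. The first of these gives $u\ge\psi$ on $B\setminus\Omega$, hence $u/d\ge1/C$. The smooth functions $q$ and $v$ are affine in $Q'$, so each of their derivatives is $\tO(1)$.

\emph{Polar coordinates.} Let $a(y,y')$ be smooth on $S\times S$. In geodesic polar coordinates around $y$, the chord length $t=|y-y'|$ is the radius times a smooth factor that equals $1$ at radius $0$. So $t$ can serve as the radial variable on some interval $[0,t_0]$. For $\varphi$ supported in that interval,
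\begin{equation}\label{e:polar}
\int_S\varphi(|y-y'|)\,a(y,y')\,dy'=\int_0^{t_0}\varphi(t)\,t\,M_a(y,t)\,dt ,
\end{equation}
where $M_a$ is smooth on $S\times[0,t_0]$ and $M_a(y,0)=2\pi a(y,y)$. If $a$ vanishes to second order on the diagonal, then $M_a/t^2$ is smooth too. The derivatives of these functions are bounded linearly in terms of those of $a$. On the right side of \eqref{e:polar}, derivatives in $y$ do not fall on $\varphi$. A general $\varphi$ is split by a fixed smooth cutoff, and the part with $t\ge t_0/2$ is differentiated directly. We also use
\[
|k^{(i)}(t)|\le C_i(\delta+t)^{-1-i},\qquad|(y-y')\cdot n(y)|\le Ct^2,\qquad|S\cap B(x,t)|\le Ct^2\quad(x\in\R^3).
\]
For a function $\varphi$ on $S$, let $\ext\varphi$ be its extension that is constant along normals, times a fixed cutoff equal to $1$ near $S$. Then $\partial_n\ext\varphi=0$ on $S$, and $\norm{\ext\varphi}+\sup|\ext\varphi|\le C\norm\varphi_{C^2(S)}$.

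\emph{The single layer.} By the choice of $Q'$,
\[
f_0-Kq=\tfrac12|x|^2+c(Q')-kq=u+V,\qquad V=Uq-kq .
\]
The kernel of $V$ is $\varphi(t)=(1+t/\delta)^{-3}/t$. It satisfies $\int_0^\infty(t\varphi+t^2|\varphi'|)\,dt\le C\delta$, and it is $O(\delta^3)$ in $C^2$ for $t\ge t_0/2$. The area bound gives $\sup|V|\lesssim\delta$, and \eqref{e:polar} gives $\norm V_{C^2(S)}\lesssim\delta$. Put
\[
F=f_0-Kq-\ext(V|_S).
\]
Then $F=0$ on $S$, and the claims about $F$ in (a) hold. Moreover $F$ is $C^1$, and the formula for the averaged normal derivative gives
\[
\partial_nF(y)-v(y)=\int_S\varphi'(t)\,\frac{(y-y')\cdot n(y)}t\,q(y')\,dy'=\tO(\delta).
\]
Since $0\le k(t)\le1/t$, we have $\norm{F-|x|^2/2}\lesssim1$. Applying \eqref{e:trace} to this function, and expanding $|x|^2/2$ directly, gives (b) for $F$.

\emph{The double layer.} Let $p=1-v$. By \eqref{e:trace}, the functional $g\mapsto\int_Sp\,\partial_ng$ has norm $\lesssim\delta^{-1/2}$ on $\HH$. Evaluating it at $K_x$ shows that it is represented by
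\[
W(x)=\int_S\frac{k'(t)}t\,(y'-x)\cdot n(y')\,p(y')\,dy',\qquad t=|x-y'| .
\]
The area bound gives $\sup|W|\lesssim1$. For $x\in S$, the factor $(y'-x)\cdot n(y')$ vanishes to second order on the diagonal, and $\int_0^{t_0}t^2|k'|\,dt\le C$. So $\norm W_{C^2(S)}\lesssim1$.

The $x$-gradient of the integrand is $\tO(\delta^{-2}/t)$, which is uniformly integrable over $S$. Hence $W$ is $C^1$ and can be differentiated under the integral. In $\partial_nW(y)$, the term in which $k'(t)/t$ is differentiated has integrand $\lesssim t^2|k''|+t|k'|\le C/t$, so it contributes $\tO(1)$. Apply \eqref{e:polar} to the other term, with $a=n(y)\cdot n(y')\,p(y')$:
\[
\partial_nW(y)=-\int_0^{t_0}k'(t)\big(2\pi p(y)+\tO(t)\big)dt+\tO(1)=2\pi k(0)\,p(y)+\tO(1)=\frac{6\pi}\delta p(y)+\tO(1).
\]
Put $G=\frac\delta{6\pi}\big(W-\ext(W|_S)\big)$. Then (a) and (c) hold. On $S$ we have $G=0$ and $\partial_nG=p+\tO(\delta)$, so \eqref{e:trace} gives (b).
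\end{proof}

For $J_0\le j\le J$ define
\[
\alpha_j=(1-\gamma)^{j-J_0},\qquad R_j=F+(1-\alpha_j)G,\qquad v_j=1+\alpha_j(v-1),\qquad e_j=f_j-R_j\in\HH .
\]
Then $v_j\ge1$ and $R_j=\sigma v_j\zeta+\tO_\mu(\sigma\delta)$. Lemma~\ref{l:first} gives $\E\norm{e_{J_0}}^2\lesssim\delta^2$. The next lemma is where the non-convexity of the loss is dealt with.

\begin{lemma}\label{l:step}
There is an absolute constant $C_1\ge1$ such that, for $J_0\le j<J$,
\[
\E_j\norm{e_{j+1}}^2\le(1+C_1\gamma)\norm{e_j}^2-\frac\eta{10}\norm{e_j}_\mu^2+\tO(\gamma\delta^2).
\]
\end{lemma}

\begin{proof}
In this proof $C$ is absolute. Write $e=e_j$ and $N^2=\norm e^2/(\delta|S|)$. Decompose
\[
Y:=e(z)/\sigma=a+b,\qquad a=e(y)/\sigma .
\]
By \eqref{e:trace}, $b=\xi\cdot\nabla e(y)+\tO_\mu(\delta\norm e)$ and $\norm b_\mu\le CN$. Let $M=\{s_j\zeta<0\}$ be the set of samples with a wrong sign. Since $h=\sigma|\zeta|+\tO_\mu(\sigma^2)$,
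\begin{equation}\label{e:res}
r_j/\sigma=Y+(v_j-1)\zeta+2\zeta\one_M+\tO_\mu(\delta).
\end{equation}
From $e_{j+1}=e-\eta r_j(Z_j)K_{z_j}-\gamma\alpha_jG$ we get
\begin{equation}\label{e:energy}
\E_j\norm{e_{j+1}}^2\le\norm e^2-2\eta\sigma^2\Xi+\frac{8\eta^2}\delta\norm{r_j}_\mu^2+2\gamma^2\norm G^2,\qquad
\Xi=\ip{Y,r_j/\sigma}_\mu+\frac{6\pi\alpha_j}{\delta|S|}\ip{e,G}.
\end{equation}

\emph{The slope term.} The variable $a$ depends only on $y$, while $\E[\zeta\mid y]=0$ and $\E[\zeta\xi\mid y]=n(y)$. Hence
\[
\ip{Y,(v_j-1)\zeta}_\mu=\frac{\alpha_j}{|S|}\int_S(v-1)\,\partial_ne+\tO(\delta\norm e).
\]
By Lemma~\ref{l:ref}(c), this cancels the last term of $\Xi$ up to $\tO(\norm e)$. That error is at most $N^2+\tO(\delta)$.

\emph{The wrong signs.} On $M$ we have $\sign(\zeta)f_j(z)\le\delta^{30}$. Since $v_j\ge1$, it follows that on $M$
\[
|\zeta|+a\sign\zeta\le b',\qquad\text{where }b'\ge|b|\text{ and }\norm{b'}_\mu\le CN+\tO(\delta).
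\]
So either $|\zeta|\le10b'$, or $\zeta$ lies between $0$ and $-10a/9$. The standard normal density $\varphi$ satisfies $t\varphi(t)\le\frac14$, which gives $\int_0^st^2\varphi(t)\,dt\le s^2/8$. Conditioning on $y$, and using $\frac{10}{9\sqrt8}<0.4$, we obtain
\[
\norm{\zeta\one_M}_\mu\le0.4\norm a_\mu+10\norm{b'}_\mu\le0.4\norm Y_\mu+10.4\norm{b'}_\mu .
\]
Thus $|\ip{Y,2\zeta\one_M}_\mu|\le0.8\norm Y_\mu^2+21\norm Y_\mu\norm{b'}_\mu$.

Insert both estimates in \eqref{e:res} and use Young's inequality:
\[
\Xi\ge\tfrac1{10}\norm Y_\mu^2-CN^2-\tO(\delta).
\]
By \eqref{e:res}, $\norm{r_j}_\mu\lesssim\sigma(\norm Y_\mu+1)$. So the two quadratic terms in \eqref{e:energy} are at most $\frac1{10}\eta\sigma^2\norm Y_\mu^2+\tO(\gamma\delta^2)$. The lemma follows, since $\eta\sigma^2=\gamma\delta|S|/(6\pi)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Fix $c_0=1/(4C_1)$. Then $e^{C_1\tau}\le\delta^{-1/4}$ and $\delta^{3/4}\le\varepsilon^4$. Iterating Lemma~\ref{l:step}, and then summing it over $j$, gives
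\begin{equation}\label{e:final}
\max_{J_0\le j\le J}\E\norm{e_j}^2+\eta\sum_{J_0\le j<J}\E\norm{e_j}_\mu^2\lesssim\delta^{7/4}.
\end{equation}

(i) We have $\sup|e_J|\le2\delta^{-1/2}\norm{e_J}$. By \eqref{e:final} and Lemma~\ref{l:ref}(a), $\E\sup_B|f_J-u|^2\lesssim\delta^{3/4}\le\varepsilon^4$. Since $u/d\ge1/C$, Markov's inequality and Lemma~\ref{l:red} show that (i) fails with probability at most $\tO(\varepsilon^2)+2\delta$. When it holds, all zeros in $B$ lie within distance $\varepsilon$ of $S$, and every normal segment from $y-\varepsilon n$ to $y+\varepsilon n$ contains a zero.

(ii) By \eqref{e:final}, one of the last $\lfloor1/\gamma\rfloor$ indices $i<J$ satisfies $\E\norm{e_i}_\mu^2\lesssim\delta^{7/4}\gamma/\eta\lesssim\sigma^2\varepsilon^4$. Also $\alpha_J\le\alpha_i\le Ce^{-\tau}=C\varepsilon^2$. Hence $\E\LL(f_i)\le\E\norm{f_i-d}_\mu^2\lesssim\sigma^2\varepsilon^4$. Lemma~\ref{l:mono} gives $\E\LL(f_J)\lesssim\sigma^2\varepsilon^4$.

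By \eqref{e:trace} and \eqref{e:final}, we can write $f_J(z)/\sigma=\zeta+a+b$, where $a=e_J(y)/\sigma$ and $\E\norm b_\mu^2\lesssim\varepsilon^4$. Given $y$, we have $a\zeta\ge0$ with probability at least $\frac12$, and then $|a+\zeta|-|\zeta|=|a|$. Therefore
\[
\norm a_\mu/\sqrt2\le\big\lVert|a+\zeta|-|\zeta|\big\rVert_\mu\le\LL(f_J)^{1/2}/\sigma+\norm b_\mu+C\sigma .
\]
It follows that $\E\norm{f_J-d}_\mu^2\lesssim\sigma^2\varepsilon^4$. By Markov's inequality and Lemma~\ref{l:red}, (ii) also fails with probability at most $\tO(\varepsilon^2)+2\delta$.

Finally, $\varepsilon\le\exp(-\Lambda^{1/3}/2)$ decays faster than any power of $\Lambda$. So the total failure probability is at most $\varepsilon$ for small $\delta$.
\end{proof}

\end{document}
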